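# Optimal Feedback Efficiency for Sequential Preference Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) can extract many preference labels from a few comparisons by transitivity. The number of labels obtained per comparison is called the feedback efficiency. With $N$ comparisons, SeqRank achieves an expected efficiency tending to $2$, and later work based on ranked lists achieves $\Theta(N/\log^2 N)$. We show that the optimum is $N/4-\Theta(\sqrt N)$. It is attained within the SeqRank protocol by median pairwise comparison, which searches for a defender of nearly median quality and then keeps it. The matching upper bound holds for every adaptive, randomized method that chooses its queries from past feedback, including methods that compare previously seen trajectories with each other. For this larger class, the coefficient of $\sqrt N$ lies asymptotically between $1/9$ and $1/2$. We also prove that every asymptotically optimal method must spend almost all of its queries on a single near-median defender.

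## 1 Introduction

Human labels are a principal cost of learning a reward function from preferences. In conventional pairwise comparison [1], each answer labels one pair of trajectory segments. Hwang *et al.* [2] introduced SeqRank to obtain more. Each of its queries compares a fresh *challenger* with a previously seen *defender*, and further labels follow by transitivity. Their best rule, root pairwise comparison, takes the most preferred segment as the defender and yields about two labels per query. This leaves open how many labels the best defender rule can produce, and whether another protocol can produce more.

The starting point of our approach is that a defender relates every challenger below it to every challenger above it. The number of such pairs is largest at the median. However, the median is unknown, and queries spent on locating it are partly wasted. Spending $m$ queries costs about $Nm$ labels, while the remaining error costs about $N^2/m$ labels. This suggests a total of $N^2/4-\Theta(N^{3/2})$.

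We prove that this is the optimum. Most of the work lies in the upper bound, since a general method may sort, merge, build chains, or use many defenders.

Our contributions are the following:

- We give a defender rule with expected feedback efficiency at least $N/4-20\sqrt N$. Like SeqRank, it uses $N+1$ distinct segments.
- We prove that no comparison method exceeds $N/4-\sqrt N/9$ for large $N$, and that an unrestricted method attains $N/4-(1/2+o(1))\sqrt N$.
- We show that near-optimal efficiency forces almost all queries to share one near-median defender. This makes the conflict between feedback efficiency and data dependency precise at the optimum.

## 2 Related Work

**Feedback Efficiency in RLHF.** Hwang *et al.* [2] define feedback efficiency and prove that root pairwise comparison collects $2(M-\sum_{j=1}^M 1/j)$ pairs in expectation from $M=N+1$ segments. Choi *et al.* [3] propose LiRE, which builds a ranked list by binary insertion. Without ties, it obtains $\binom M2$ pairs from $\Theta(M\log M)$ queries, so its efficiency is $\Theta(N/\log^2N)$. This is the best growth rate we know of in the RLHF literature. Neither work bounds the efficiency of arbitrary methods.

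**Approximate Sorting and Partial Orders.** Bollobás and Brightwell [4] and Alon and Azar [5] study how to deduce almost all relations among a given set of elements in one or several rounds. In our problem the budget is fixed, and the method chooses how many elements to use. Splitting around a pivot is the idea of Quicksort [6], and choosing pivots from a sample is classical [7]. McDiarmid *et al.* [8] bound the number of linear extensions of a partial order in terms of its comparable pairs. We use a bound of this kind that follows directly from Brègman's inequality [9].

**Sequential Search and Dependent Data.** A candidate defender behaves like a coin of unknown bias. Our search borrows early rejection from infinite-armed bandits [10] and staged testing from elimination algorithms [11]. Our generalization bound applies Hoeffding's averaging argument [12], as used for ranking by Clémençon *et al.* [13].

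## 3 Inferring Preferences from Human Feedback

We adopt the three assumptions of [2].

**(Uniformness)** Fresh segments are drawn uniformly without replacement from a buffer of at least $N+1$ segments.

**(Completeness)** The human strictly prefers one of any two distinct segments.

**(Transitivity)** These preferences are transitive.

A *comparison method* makes $N$ queries. Each query involves two distinct segments, each either fresh or previously seen. The choice may depend on past answers and independent randomness, but not on segment features. A *defender rule* starts from one segment and always compares a fresh segment with a previously seen one.

Number the segments $1,\dots,n$ in order of first use, so $n\le 2N$. By uniformness, we may represent their preferences by independent uniform *quantiles* $U_1,U_2,\ldots\in[0,1]$, with larger quantiles preferred. If a query introduces segment $i$ by comparing it with an earlier segment $f(i)<i$, we call $i$ a challenger and $f(i)$ its defender. In a query with two fresh segments, the first is thus the defender of the second.

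The *query graph* $G$ has one edge per query, directed from loser to winner. Its transitive closure is a partial order $P$. Let $S$ be the number of comparable pairs in $P$.

***Definition* 1** ([2]). *The expected feedback efficiency of a method is $\eta=\mathbb E[S]/N$.*

## 4 Median Pairwise Comparison

Keeping the first segment as the defender throughout gives $\mathbb E[S]=N+N(N-1)\mathbb E[U_1(1-U_1)]$, so $\eta=(N+5)/6$. To improve on this elementary baseline, we test defenders before committing to one.

For $N\ge40$, let $m=4^J$ satisfy $\sqrt{N/40}\le m<4\sqrt{N/40}$. Start with segment $1$ as the defender, and run the following procedure until the budget is exhausted.

1. Compare a fresh segment with the current defender. Whatever the answer, make the fresh segment the new defender.
2. Compare it with fresh challengers. Let $X_t$ be its wins minus its losses after $t$ of them. At each $t\in\{1,4,\dots,4^J\}$, return to step 1 if $|X_t|>3(mt)^{1/4}$.
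3. If it passes the test at $t=m$, *accept* it and compare all remaining challengers with it.

### 4.1 Feedback Efficiency of the Algorithm

All proofs are in the supplementary material.

**Theorem 1.** *For every $N\ge40$, median pairwise comparison satisfies $\eta\ge N/4-20\sqrt N$.*

**Extension to Arbitrary Comparison Methods.** Let $\eta_N^*$ be the supremum of $\eta$ over all comparison methods. Our main result shows that leaving the SeqRank protocol can improve only the coefficient of $\sqrt N$.

**Theorem 2.** *For every $N$, $\eta_N^*\le N/4+\frac12\ln(N+1)+2$. For all sufficiently large $N$,*

$$\frac N4-\Big(\frac12+o(1)\Big)\sqrt N\;\le\;\eta_N^*\;\le\;\frac N4-\frac{\sqrt N}{9}.\tag{1}$$

The upper bound starts from an information inequality. Let $d_v^-$ and $d_v^+$ count the segments below and above $v$ in $P$. Let $\pi(P)$ be the number of linear extensions of $P$ divided by $n!$, and put $\psi(z)=z-1-\ln z\ge0$.

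**Lemma 1.** *In every run, $G$ has a connected component $Q$, of size $q\le N+1$, such that*

$$\frac{4S}{N}+(1-\ln2)(N+1-q)+\sum_{v\in Q}\psi(z_v)\le N+7+2\ln(N+1)+\ln\frac{2^{-N}}{\pi(P)},\tag{2}$$

*where $z_v=2(q-d_v^--d_v^++2+\ln q)/q$.*

Lemma 1 gives the leading term $N/4$. It also shows that, near equality, $G$ is almost a tree and most segments are comparable with about half of the others. We strengthen this to the following description, from which the second-order term follows.

**Theorem 3.** *For every $\varepsilon>0$ there is $\zeta>0$ such that the following holds for all sufficiently large $N$ and every comparison method, outside an event of probability $O(N^{-2})$. If $S\ge(1/4-\zeta)N^2$, then one segment $x$ with $|U_x-1/2|\le\varepsilon$ is the defender of at least $(1-\varepsilon)N$ challengers.*

| Method | Segments | Expected efficiency |
|---|---|---|
| Pairwise [1] | $2N$ | $1$ |
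| Root pairwise [2] | $N+1$ | $2-o(1)$ |
| Ranked list [3] | $\Theta(N/\log N)$ | $\Theta(N/\log^2N)$ |
| Fixed random defender | $N+1$ | $(N+5)/6$ |
| **Median pairwise** | $N+1$ | $N/4-\Theta(\sqrt N)$ |
| **Any method**, large $N$ | any number | $\le N/4-\sqrt N/9$ |

Table 1: **Efficiency with $N$ human feedbacks.**

### 4.2 Convergence of the Reward Model

Although the inferred pairs are strongly dependent, a standard argument shows that their effective sample size is linear in the budget.

**Notations.** Run median pairwise comparison for $T$ sessions on segments drawn i.i.d. from a fixed distribution without ties. Assume rewards $\theta^{\mathsf T}\phi(\sigma)$ with $\|\phi\|_2\le\rho$ and $\|\theta\|_2\le D$. A pair $\sigma^+\succ\sigma^-$ has loss $\ln(1+e^{-\theta^{\mathsf T}(\phi(\sigma^+)-\phi(\sigma^-))})$.

In session $t$, let $\mathcal A_t$ and $\mathcal B_t$ be the losing and winning challengers after acceptance. Put $k_t=\min(|\mathcal A_t|,|\mathcal B_t|)$ and $K=\sum_tk_t$. Let $\hat R_t$ be the mean loss over $\mathcal A_t\times\mathcal B_t$. Let $R_t$ be the expected loss of two independent segments conditioned to lie below and above the accepted defender. Define $\hat R$ and $R$ by averaging over sessions with weights $k_t/K$.

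**Proposition 1.** *Conditional on $K\ge1$, with probability at least $1-\delta$,*

$$R(\theta)\le\hat R(\theta)+\frac{\rho D\big(4+\sqrt{2\ln(1/\delta)}\big)}{\sqrt K}\qquad\text{for all }\|\theta\|_2\le D.$$

*Moreover, $K/(NT)\to1/2$ in probability as $N\to\infty$.*

Here $R$ is the risk on pairs separated by the defender. It differs from the risk on uniformly drawn pairs.

## 5 Conclusion

The optimal feedback efficiency is $N/4-\Theta(\sqrt N)$, both for defender rules and for arbitrary comparison methods. Approaching it requires a single near-median defender. Maximizing efficiency therefore concentrates the labels on pairs from opposite halves of the buffer, which should be kept in mind when it is used as a design criterion.

**Limitations.** We do not determine the exact coefficient of $\sqrt N$ or an explicit threshold for (1). The constant in Theorem 1 is not optimized, and its guarantee exceeds $(N+5)/6$ only beyond roughly $6\cdot10^4$ queries. Ties, noisy answers, and feature-based query selection are outside the model. We make no claim about policy performance.

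# Supplementary Material

## A Proof of Theorem 1

Run the procedure on an infinite stream, of which the actual run is a prefix. Call one execution of steps 1 and 2 a *trial*. Since the answer in step 1 does not affect the procedure, the trials are i.i.d. If the candidate has quantile $U$, the increments of $X_t$ have mean $\mu=2U-1$, which is uniform on $[-1,1]$.

**Acceptance probability.** With probability $m^{-1/2}$ we have $|\mu|\le m^{-1/2}$. In that case $|\mu t|\le(mt)^{1/4}$ for $t\le m$, and Chebyshev's inequality bounds the rejection probability by

$$\sum_{j=0}^J\frac{4^j}{4\sqrt{m4^j}}=\frac14\sum_{j=0}^J2^{j-J}<\frac12.$$

A trial therefore accepts with probability at least $1/(2\sqrt m)$.

**Search cost.** Averaged over $U$, the number of wins in $t$ comparisons is uniform on $\{0,\dots,t\}$. Hence $\Pr(|X_t|\le b)\le(b+1)/(t+1)$, and the expected number of queries in a trial is at most

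$$2+\sum_{j=0}^{J-1}3\cdot4^j\,\frac{3(m4^j)^{1/4}+1}{4^j}\le2+3J+9(1+\sqrt2)\sqrt m\le25\sqrt m.$$

By Wald's identity, the number $\tau$ of queries until acceptance satisfies $\mathbb E\tau\le50m$.

**Quality of the defender.** From now on, $U$ and $\mu$ refer to the accepted candidate. Given its $m$ outcomes, with $a$ wins, $U$ has law $\mathrm{Beta}(a+1,m-a+1)$. Thus $\mu$ has conditional mean $X_m/(m+2)$ and conditional variance at most $1/(m+3)$. Since $|X_m|\le3\sqrt m$, we get $\mathbb E\mu^2\le10/m$.

**Counting pairs.** Given $\tau$ and $U$, the remaining $N'=\max(N-\tau,0)$ queries yield

$$N'+N'(N'-1)U(1-U)\ge N'^2(1-\mu^2)/4$$

pairs in expectation. As $N'^2\ge N^2-2N\tau$,

$$\mathbb E[S]\ge\frac{N^2}4-25Nm-\frac{5N^2}{2m}.$$

Write $m=s\sqrt{N/10}$ with $s\in[1/2,2]$. The subtracted terms total $(25/\sqrt{10})(s+1/s)N^{3/2}<20N^{3/2}$. ∎

## B Proof of Lemma 1

Let the components have $q_i\ge2$ vertices and $s_i$ comparable pairs. Choose $Q$, with parameters $q$ and $s$, to maximize $s_i/(q_i-1)$. Since $\sum_i(q_i-1)\le N$ and $s\le\binom q2$,

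$$S/N\le s/(q-1)\le s/q+1/2.\tag{3}$$

Brègman's inequality [9] states that a square $0$–$1$ matrix with positive row sums $r_v$ has permanent at most $\prod_v(r_v!)^{1/r_v}$. In a linear extension of $Q$, the position of $v$ lies in $[d_v^-+1,\,q-d_v^+]$, which contains $r_v=q-d_v^--d_v^+$ integers. So $Q$ has at most $\prod_v(r_v!)^{1/r_v}$ linear extensions.

The bounds $r!\le e\sqrt r(r/e)^r$ and $e^y\le1+2y$ on $[0,1]$ give $(r!)^{1/r}\le(r+2+\ln r)/e$. Together with $q!\ge(q/e)^q$, this yields

$$\pi(P)\le\pi(Q)\le2^{-q}\prod_{v\in Q}z_v.$$

Now $\sum_vr_v=q^2-2s$, so $\sum_v(z_v-1)=q-4s/q+4+2\ln q$. Taking logarithms gives

$$\frac{4s}q+\sum_{v\in Q}\psi(z_v)\le(1-\ln2)q+4+2\ln q+\ln\frac1{\pi(P)}.$$

Add $(1-\ln2)(N+1-q)$ to both sides and apply (3). ∎

## C Proof of Theorem 3

Here and in Section D.1, we condition on the method's random seed, so the method is deterministic. All estimates are uniform over methods. We use two observations.

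- There are at most $2^N$ answer sequences. A sequence producing $P$ has probability exactly $\pi(P)$, since it occurs precisely when the quantiles respect $P$.
- Whether $i$ is a challenger, and its defender $f(i)$ if so, are determined by the relative order of $U_1,\dots,U_{i-1}$.

### C.1 A high-probability event

Given $\gamma$, call a segment *low* if its quantile is below $1/2-\gamma$, *high* if it is above $1/2+\gamma$, and *central* otherwise. An edge is *long* if it joins a low and a high segment. An edge *straddles* $x$ if its endpoint quantiles lie strictly on opposite sides of $U_x$. With $i$ ranging over challengers, define

$$w_h=\#\{i:f(i)=h\},\qquad M_h=\sum_{i:f(i)=h}\operatorname{sign}(U_i-\tfrac12),\qquad Y_x=\#\{i\ne x:f(i)\ne x\}.$$

**Lemma 2.** *The following hold simultaneously on an event $\mathcal E$ of probability $1-O(N^{-2})$.*

**(a)** *$\pi(P)\ge2^{-N}N^{-2}$.*

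**(b)** *For all $t\le2N$ and intervals $I\subseteq[0,1]$, $\big|\#\{i\le t:U_i\in I\}-t|I|\big|\le\sqrt N\ln N$.*

**(c)** *For every $\gamma\in\{1/10,1/11,\dots,1/N\}$, if $V_\gamma$ challengers have a noncentral defender, there are at least $\frac25(1-1/\ln N)V_\gamma-4\ln^2N$ long edges.*

**(d)** *For every $x\le2N$, at least $(1-1/\ln N)\min(U_x,1-U_x)Y_x-4\ln^2N$ edges straddle $x$.*

**(e)** *Every set $C$ of $j\ge1$ segments satisfies $\sum_{h\in C}|M_h|\le2\sqrt{N(j\ln(4eN/j)+4\ln N)}$.*

*Proof.* Part (a) follows by summing over answer sequences. Part (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $t$.

For (c) and (d), suppose adapted indicators $I_i$ have conditional means $p_i$. For $\lambda>0$, the process $\exp(\sum_i[(1-e^{-\lambda})p_i-\lambda I_i])$ is a supermartingale. With $\lambda=1/\ln N$, Markov's inequality gives

$$\sum_iI_i\ge(1-1/\ln N)\sum_ip_i-4\ln^2N$$

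with probability at least $1-N^{-4}$. Reveal the quantiles in order. A challenger with a noncentral defender creates a long edge with conditional probability $1/2-\gamma\ge2/5$, which gives (c). For (d), reveal $U_x$ first. Each challenger counted by $Y_x$ creates an edge straddling $x$ with conditional probability at least $\min(U_x,1-U_x)$. Take union bounds over $\gamma$ and $x$.

For (e), fix $C$ and signs $s_h=\pm1$. Then $\sum_{h\in C}s_hM_h$ is a sum of $2N$ martingale differences bounded by $1$. By Azuma's inequality, it exceeds $a$ with probability at most $e^{-a^2/(4N)}$. There are at most $\binom{2N}j2^j\le(4eN/j)^j$ choices of $C$ and signs. A union bound over these choices and over $j$ finishes the proof. ∎

### C.2 The structure of nearly optimal runs

Consider any sequence of runs in $\mathcal E$ with $N\to\infty$ and $S\ge(1/4-o(1))N^2$. We show that some $x$ has $w_x=N-o(N)$ and $U_x=1/2+o(1)$. This proves that the implication in Theorem 3 holds throughout $\mathcal E$, since its failure for some $\varepsilon$ would produce a sequence with no such $x$.

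**Step 1: $G$ is almost a tree.** By (2) and (a), $q=N-o(N)$ and $\sum_{v\in Q}\psi(z_v)=o(N)$. Only $k=N+1-q=o(N)$ edges lie outside a spanning tree of $Q$. Hence $n=N+o(N)$, and any subgraph on $b$ vertices has at most $b+k$ edges. Since $\psi$ is bounded away from zero outside each neighborhood of $1$, all but $o(N)$ segments satisfy $d_v^-+d_v^+=N/2+o(N)$.

**Step 2: few segments have many relations on both sides.** Call $v$ *two-sided* if $\min(d_v^-,d_v^+)\ge\sqrt N$. Let $X$ be an antichain of two-sided segments. Let $X^-$ and $X^+$ be the sets of segments below and above some member of $X$ in $P$. These three sets are disjoint.

Each component of $G[X\cup X^-]$ contains a member of $X$ and all its predecessors, and hence at least $\sqrt N$ vertices of $X^-$. This graph therefore has at least $|X|+|X^-|-|X^-|/\sqrt N$ edges. The same holds with $X^+$. The two edge sets are disjoint because $X$ spans no edge. Applying Step 1 to their union gives

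$$|X|\le k+n/\sqrt N=o(N).$$

By Dilworth's theorem, the two-sided segments, say $b\ge1$ in number, can be partitioned into $c=o(N)$ chains. If their lengths are $L_1,\dots,L_c$, then by independence and convexity,

$$\pi(P)\le\prod_i\frac1{L_i!}\le\prod_i\Big(\frac e{L_i}\Big)^{L_i}\le\Big(\frac{ec}b\Big)^b.$$

With (a), this forces $b=o(N)$. Thus, for some $\alpha=o(1)$, all but $o(N)$ segments satisfy $\max(d_v^-,d_v^+)\ge(1/2-\alpha)n$. Call these segments *typical*.

**Step 3: few edges are long.** Choose $\gamma=o(1)$ from the set in (c), with $\gamma\ge\alpha+\sqrt N\ln N/n$. By (b), there are $o(N)$ central segments.

Suppose $d_v^+\ge(1/2-\alpha)n$, and let $v'$ be the out-neighbor of $v$ with the smallest quantile. All successors of $v$ have quantile at least $U_{v'}$, so (b) gives $U_{v'}\le1/2+\gamma$. Thus neither $v'$ nor $v$ is high. Symmetrically, if $d_v^-\ge(1/2-\alpha)n$, then $v$ is not low and has an in-neighbor that is not low.

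Consequently, each typical low segment has an outgoing edge whose head is not high. Each typical high segment has an incoming edge whose tail is not low. These $N-o(N)$ edges are distinct, and none is long. So only $o(N)$ edges are long, and (c) gives $V_\gamma=o(N)$.

**Step 4: almost all segments are leaves on central defenders.** A segment that is not a challenger is the defender in the query that introduces it. There are at most $V_\gamma$ noncentral segments of this kind, and $o(N)$ central ones. Hence there are $N-o(N)$ challengers.

It follows that all but $o(N)$ queries introduce a noncentral challenger against a central defender. A noncentral segment belongs to at most one query of this type, and the other queries touch $o(N)$ segments. Therefore all but $o(N)$ segments are noncentral challengers of degree one with a central defender.

**Step 5: one defender dominates.** If one such leaf $v$ lies below another such leaf $v'$ in $P$, the connecting path starts with $v\to f(v)$ and ends with $f(v')\to v'$. So $v$ is low, $v'$ is high, and $U_{f(v)}\le U_{f(v')}$. Summing over central $h,h'$,

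$$S\le\sum_{U_h\le U_{h'}}\frac{w_h-M_h}2\cdot\frac{w_{h'}+M_{h'}}2+o(N^2).$$

By (e), $\sum_{h\text{ central}}|M_h|=o(N)$. Since $\sum_hw_h\le N$,

$$S\le\frac18\Big(N^2+\sum_{h\text{ central}}w_h^2\Big)+o(N^2)\le\frac{N^2}8+\frac N8\max_{h\text{ central}}w_h+o(N^2).$$

Thus some central $x$ has $w_x=N-o(N)$. ∎

## D Proof of Theorem 2

### D.1 Upper bounds

The quantity $\mathbb E\ln(1/\pi(P))$ is the entropy of the answer sequence, which is at most $N\ln2$. Taking expectations in (2) proves the bound stated for every $N$.

For the upper bound in (1), set

$$\varepsilon=\frac1{200},\qquad\Lambda=\frac{N^2}4-S,\qquad m=\lfloor\sqrt N\rfloor,\qquad\beta^2=\frac m{4N}.$$

Let $c_k$ be the $k$th challenger, and define

$$H=\sum_{k=1}^m\min\Big\{1,\frac{(U_{f(c_k)}-1/2)^2}{\beta^2}\Big\},$$

where a term equals $1$ if $c_k$ does not exist. Thus $H$ measures how far the early defenders are from the median. We claim that, uniformly on $\mathcal E$,

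$$\Lambda\ge(1-12\varepsilon)NH/4-o(N^{3/2}).\tag{4}$$

Since $H\le\sqrt N$, we may assume $\Lambda\le N^{3/2}$. For large $N$, Section C.2 then supplies $x$ with $|U_x-1/2|\le\varepsilon$ and $w_x\ge(1-\varepsilon)N$. Write

$$A=d_x^-,\quad B=d_x^+,\quad W=N-A-B,\quad Z=N-w_x,\quad Y=Y_x,\quad\Delta=U_x-\tfrac12.$$

Note that $W\le Z\le\varepsilon N$.

**Step 1: queries away from $x$ cause waste.** Assign to each segment below $x$ in $P$ the first edge of a path from it to $x$. Assign to each segment above $x$ the last edge of a path from $x$ to it. These $A+B$ edges are distinct, and none straddles $x$. Hence $W\ge0$, and (d) gives

$$W\ge(1/2-2\varepsilon)Y-4\ln^2N.\tag{5}$$

There are at most $w_x+Y+1$ challengers. Each non-challenger other than $x$ is the defender of one of the at most $Y+1$ challengers whose defender is not $x$. Therefore

$$N-W+1\le n\le w_x+2Y+3.\tag{6}$$

Combining (5) and (6) gives $Z\le W+2Y+2\le7W+O(\ln^2N)$.

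**Step 2: waste and imbalance both cost pairs.** Paths containing $x$ account for at most $AB+N$ comparable pairs. The graph $G-x$ has at most $Z$ edges, so it connects at most $Z(Z+1)/2$ pairs. Using $4AB=(N-W)^2-(A-B)^2$ and Step 1,

$$\begin{aligned}\Lambda&\ge\frac{NW}2-\frac{W^2}4+\frac{(A-B)^2}4-N-\frac{Z(Z+1)}2\\&\ge(1/2-4\varepsilon)NW+\frac{(A-B)^2}4-O(N\ln^2N).\end{aligned}\tag{7}$$

As $\Lambda\le N^{3/2}$, (5) and (7) show that $W,Y=O(\sqrt N)$ and $|A-B|=O(N^{3/4})$. By (6), $n=N+O(\sqrt N)$, and only $O(\sqrt N)$ segments are incomparable with $x$. Part (b) now gives $(A-B)/2=N\Delta+O(\sqrt N\ln N)$, so

$$(A-B)^2/4=N^2\Delta^2+o(N^{3/2}).$$

Substituting this and (5) into (7),

$$\Lambda\ge(1-12\varepsilon)\frac N4\big(Y+4N\Delta^2\big)-o(N^{3/2}).$$

At most $Y+1$ terms of $H$ have a defender other than $x$. The remaining terms total at most $m\Delta^2/\beta^2=4N\Delta^2$. All $m$ challengers exist because $w_x\ge m$. Hence $H\le Y+1+4N\Delta^2$, which proves (4).

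**Step 3: early defenders are rarely close to the median.** Every non-challenger is immediately followed by a challenger, so $c_k\le2k$. The event $\{c_k=t+1\}$ and the identity of the defender are determined by the relative order of $U_1,\dots,U_t$. This order is independent of the order statistics. Hence, conditional on the existence of $c_k$, the law of $U_{f(c_k)}$ is a mixture of laws $\mathrm{Beta}(j,t+1-j)$ with $t<2k$.

Such a law has density $t\Pr(\mathrm{Bin}(t-1,u)=j-1)$ at $u$. By Stirling's formula, this is at most $\sqrt{t/(2\pi u(1-u))}+O(1)$, uniformly in $j$ and $u\in[1/4,3/4]$. For $k\le m$ and $|u-1/2|\le\beta$, the mixture density is therefore at most $2\sqrt{k/\pi}+O(1)$. Since $\int_{-\beta}^{\beta}(1-y^2/\beta^2)\,dy=4\beta/3$,

$$\mathbb E[H]\ge m-\frac{4\beta}3\sum_{k=1}^m\Big(2\sqrt{k/\pi}+O(1)\Big)=\Big(1-\frac8{9\sqrt\pi}-o(1)\Big)\sqrt N.$$

The limiting constant exceeds $0.498$.

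Finally, $\Lambda\ge-N^2$ and $H\le\sqrt N$ always hold, so the complement of $\mathcal E$ contributes only $O(1)$ when we take expectations in (4). For large $N$,

$$\mathbb E[\Lambda]\ge\Big(\frac{0.94\cdot0.498}4-o(1)\Big)N^{3/2}>\frac{N^{3/2}}9.\qquad∎$$

### D.2 Lower bound

Let $L$ be an odd integer with $L\sim N^{2/5}$, and let $m=\lfloor\sqrt N\rfloor$. Use three stages.

1. Sort $L$ fresh segments with exactly $L\lceil\log_2L\rceil=o(\sqrt N)$ queries, repeating queries if necessary. Let $a$ be their median.
2. Compare $m$ fresh challengers with $a$, and let $\hat p$ be the fraction that lose. Move $L(1/2-\hat p)$ positions upward from $a$ in the sorted list, rounding and clipping to a valid position. Call the resulting segment $x$.
3. Use the remaining $N'=N-m-o(\sqrt N)$ queries to compare fresh challengers with $x$.

The query graph is connected, so at most $N+1$ segments are used.

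The quantile difference between list entries $k$ positions apart has law $\mathrm{Beta}(k,L+1-k)$. By Bernstein's inequality for binomial tails, with probability $1-O(N^{-2})$ all such differences are within $O((\sqrt{k\ln N}+\ln N)/L)$ of $k/L$. With the same probability, both $|U_a-1/2|$ and $|\hat p-U_a|$ are $O(\sqrt{\ln N/L})$. On these events the shift is $O(\sqrt{L\ln N})$, no clipping occurs, and

$$U_x-\tfrac12=U_a-\hat p+O(N^{-3/10}\ln N).$$

Since $\mathbb E(U_a-\hat p)^2\le1/(4m)$, we get $\mathbb E(U_x-1/2)^2\le(1+o(1))/(4m)$.

Let $A'$ and $B'$ count the losing and winning challengers in stage 3. Then

$$\mathbb E[A'B']=N'(N'-1)\Big(\tfrac14-\mathbb E(U_x-\tfrac12)^2\Big)\ge\frac{N^2}4-\Big(\frac34+o(1)\Big)N^{3/2}.$$

If $U_x\ge U_a$, every stage 2 loser lies below every stage 3 winner in $P$. Otherwise, every stage 2 winner lies above every stage 3 loser. This supplies at least $m\min(\hat p,1-\hat p)\min(A',B')$ further pairs. The bounded variables $\hat p$, $A'/N$, and $B'/N$ all tend to $1/2$ in probability, so this quantity has expectation $(1/4+o(1))N^{3/2}$. Therefore $\mathbb E[S]\ge N^2/4-(1/2+o(1))N^{3/2}$. ∎

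## E Proof of Proposition 1

Condition on all answers and on all segments drawn up to acceptance in each session. The members of $\mathcal A_t$ and $\mathcal B_t$ are then independent, with the conditional laws defining $R_t$.

Let $\omega$ specify a matching of size $k_t$ between $\mathcal A_t$ and $\mathcal B_t$ for each $t$. Let $\hat R_\omega$ be the mean loss over these $K$ independent pairs. Its expectation is $R$, and its uniform average over $\omega$ is $\hat R$.

Put $\Phi_\omega=\sup_\theta(R-\hat R_\omega)$. The loss is $1$-Lipschitz in the margin, and feature differences have norm at most $2\rho$. Symmetrization and contraction give $\mathbb E\Phi_\omega\le4\rho D/\sqrt K$. The loss takes values in an interval of length $2\rho D$, so the bounded-differences inequality gives, for $\lambda>0$,

$$\mathbb Ee^{\lambda\Phi_\omega}\le\exp\Big(\frac{4\lambda\rho D}{\sqrt K}+\frac{\lambda^2\rho^2D^2}{2K}\Big).$$

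By convexity, the same bound holds with $\sup_\theta(R-\hat R)$ in place of $\Phi_\omega$. Chernoff's bound proves the first claim.

For the second claim, Section A gives $\mathbb EN'\ge N-O(\sqrt N)$ and

$$\mathbb E(|\mathcal A_t|-|\mathcal B_t|)^2\le N+N^2\mathbb E\mu^2=O(N^{3/2}).$$

Hence $\mathbb Ek_t\ge N/2-O(N^{3/4})$. Since $K\le NT/2$, Markov's inequality applied to $1/2-K/(NT)$ completes the proof. ∎
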